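# Sample covariance overshoots more than it undershoots — an exact comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare the worst overestimation and the worst underestimation of variance by a Gaussian sample covariance. Stojnic's recent analysis [1] finds that overestimation dominates for the spectral norm in the proportional limit. We show that an exact inequality lies behind this fact.

For any set of directions of equal variance, any dimension and any sample size, the expected overshoot is at least the expected undershoot. The ground state energy of the Sherrington–Kirkpatrick (SK) model on the same set, suitably scaled, lies between them. After normalization by the mean of a chi variable, the overshoot decreases and the undershoot increases with every added sample, and both converge to that energy. These inequalities have no error terms, allow arbitrary external fields and temperatures, and are equalities in dimension two. We also bound the gap by a dimension-free quantity of optimal order, and treat unequal variances up to the scale of the fluctuations.

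**Index Terms:** Sample covariance error; Gaussian comparison; monotone central limit theorem.

## 1 Introduction

Let $\hat\Sigma_n$ be the sample covariance of $n$ independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^d$. It estimates the variance in each fixed direction without bias. In principal component analysis, portfolio selection and compressed sensing, however, the direction is chosen from a set $K$ after the data are seen. Two errors then matter, the *overshoot* and the *undershoot*:

$$
\delta_n^+=\mathbb E\sup_{x\in K}x^T(\hat\Sigma_n-\Sigma)x,\qquad
\delta_n^-=\mathbb E\sup_{x\in K}x^T(\Sigma-\hat\Sigma_n)x. \tag{1}
$$

To determine the limiting spectral norm error, [1] cuts the sphere into slices of equal variance and compares each slice with a quadratic Gaussian model. Its last step reads off from the resulting formulas that the overshoot is asymptotically the larger error.

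We ask whether this is a feature of those formulas or a law valid for every set and every sample size. The two processes in (1) have the same mean and covariance, so second moments cannot separate them. Our answer also gives sharp universal bounds for a question that motivates [1]: how much is gained by doubling the sample?

### 1.1 Relevant prior work

***Spectral norm.*** Koltchinskii and Lounici [2] found the order of the error in terms of the effective rank. Han [3] obtained its dimension-free first-order value, and [1] gives a closed form in the proportional regime. Both [1] and [3] find that the largest eigenvalue dominates, by arguments specific to ellipsoids.

***General sets.*** Gordon's inequalities [4] bound both errors with a leading term $2w/\sqrt n$, where $w$ is the Gaussian width. The bilinear–quadratic comparison of [1] bounds the overshoot from below with a leading term $Q/\sqrt n$, where $Q$ is the SK ground state energy on the set. It includes a positive second-order term, so for large $Q$ it is stronger than the particular bound $\delta_n^+\ge\kappa_nQ/n$ in (2) below.

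These bounds do not order the two errors, because $Q$ can be well below $2w$. For an orthonormal basis their ratio tends to $1/\sqrt2$. An asymmetry is also visible in the bounds on restricted isometry constants in [5].

***Comparison with Gaussian matrices.*** Tropp [6] bounds the smallest eigenvalue of a sum of i.i.d. positive semidefinite matrices from below by that of a Gaussian matrix. His summands are far more general than ours. His bound concerns eigenvalues and loses a term proportional to $\sqrt{\log d}$. General Gaussian approximations of maxima [7] lose logarithms of the number of directions, and approximation of a Wishart matrix in total variation requires $n\gg d^3$ [8].

***Sources of the method.*** The quadratic model as a benchmark comes from [1], and smoothing a maximum by a free energy is standard [9]. Pairing nonnegative minors with mixed derivatives in distinct coordinates is the idea of Royen's proof of the Gaussian correlation inequality [10]. The Euler–Poisson–Darboux equation, its beta-integral solutions and hyperbolic maximum principles are classical [11, 12]. We prove the version that we need.

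### 1.2 Our contributions

Let $\kappa_n=\sqrt2\,\Gamma(\frac{n+1}2)/\Gamma(\frac n2)$, so that $\kappa_n\sim\sqrt n$. If all directions in $K$ have the same variance, we prove

$$
\frac{\delta_1^-}{\kappa_1}\le\frac{2\delta_2^-}{\kappa_2}\le\frac{3\delta_3^-}{\kappa_3}\le\cdots\le Q\le\cdots\le\frac{3\delta_3^+}{\kappa_3}\le\frac{2\delta_2^+}{\kappa_2}\le\frac{\delta_1^+}{\kappa_1}. \tag{2}
$$

Both sequences converge to $Q$, and equality holds throughout when $K$ lies in a plane through the origin. The chain follows from a comparison that also covers external fields and free energies (Theorem 3).

For unit variances we further show that $\delta_n^+-\delta_n^-\le Cw^2/n$ (Theorem 4). Theorem 5 extends the conclusions to arbitrary $K$ and $\Sigma$, with an explicit error.

## 2 Overshoot and undershoot — mathematical preliminaries

Throughout, $C$ denotes an absolute constant and $\mathbb S$ is the unit sphere of $\mathbb R^d$. Let $g^{(1)},g^{(2)},\dots$ be independent standard Gaussian vectors, and let $G$ be a $d\times d$ matrix of independent standard normals. Set

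$$
Z_n=\sum_{k=1}^n\big(g^{(k)}g^{(k)T}-I\big),\qquad W=\frac{G+G^T}{\sqrt2}.
$$

Then $n(\hat\Sigma_n-\Sigma)$ has the law of $\Sigma^{1/2}Z_n\Sigma^{1/2}$. Also $Z_n/\sqrt n\to W$ in law, with bounded second moments. Define

$$
Q=\mathbb E\sup_{x\in K}x^T\Sigma^{1/2}W\Sigma^{1/2}x .
$$

Let $\chi_n$ be an independent chi variable with $n$ degrees of freedom, so that $\mathbb E\chi_n=\kappa_n$.

Replacing $K$ by $\Sigma^{1/2}K$ reduces everything to $\Sigma=I$. After scaling, a set of equal variance becomes a nonempty set $T\subset\mathbb S$. Put

$$
\|H\|_T=\sup_{x\in T}|x^THx|,\qquad w(T)=\mathbb E\sup_{x\in T}|x^Tg^{(1)}|\ge\sqrt{2/\pi}.
$$

In Sections 3.4 and 3.5 we use the upper bound of [2, Theorem 4], applied to the process $(x^Tg^{(1)})_{x\in T}$ with the supremum norm:

$$
\mathbb E\|Z_n\|_T\le C\big(\sqrt n\,w(T)+w(T)^2\big). \tag{3}
$$

Call a function $F$ of a symmetric matrix *admissible on $T$* if it has one of the forms

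$$
F(H)=\sup_{x\in T}\big(f(x)+x^THx\big),\qquad
F(H)=\frac1\theta\log\int_T e^{\theta x^THx}\,d\mu(x).
$$

Here $f$ is any bounded function, $\theta>0$, and $\mu$ is any finite nonzero measure. For random symmetric matrices, write

$$
H\trianglelefteq H'\quad\text{if}\quad \mathbb EF(H)\le\mathbb EF(H')\ \text{ for all } T\subset\mathbb S \text{ and all admissible } F .
$$

Admissible functions are convex and satisfy $|F(H)-F(H')|\le\|H-H'\|_T$. If $F$ is admissible, so are $c^{-1}F(c\,\cdot)$ for $c>0$ and $F(\cdot+H_0)$. Hence $\trianglelefteq$ is preserved when both sides are multiplied by an independent positive scalar, or when an independent integrable matrix is added to both.

Every admissible $F$ is a pointwise limit of functions

$$
F(H)=\phi(x_1^THx_1,\dots,x_N^THx_N),\qquad
\phi(y)=\frac1\theta\log\sum_{i=1}^N\mu_ie^{\theta y_i},\qquad x_i\in T. \tag{4}
$$

For the first form, take the first $N$ points of a dense sequence in the graph of $f$, with $\theta=N$ and $\mu_i=e^{\theta f(x_i)}$. For the second, discretize $\mu$. The Lipschitz bound gives convergence of expectations, so it suffices to prove comparisons for (4).

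All derivatives of $\phi$ of positive order are bounded. With $p_i=\partial_i\phi\ge0$, direct differentiation gives

$$
\sum_ip_i=1,\qquad
\partial_i\partial_j\partial_k\phi=2\theta^2p_ip_jp_k\ge0\quad(i,j,k\text{ distinct}). \tag{5}
$$

## 3 Comparing the two errors via a third-order inequality

The argument has four steps:

1. *Splitting the sample* into two blocks with separate weights.
2. *Finding a sum of squares* that gives a differential inequality in the weights.
3. *Handling the differential inequality.*
4. *Bounding the gap* with a second sum of squares.

We then pass to unequal variances.

### 3.1 Splitting the sample

Fix $F$ as in (4), integers $n,l\ge1$, and a sign $\varepsilon\in\{-1,1\}$. Let $Z$ and $Z'$ be independent copies of $Z_n$ and $Z_l$. For $a,b\ge0$ define

$$
\Psi(a,b)=\mathbb EF(tZ+uZ'),\qquad t=\varepsilon\sqrt a,\quad u=\varepsilon\sqrt b .
$$

Let $g$ be the first sample vector of $Z$, and $h$ the first sample vector of $Z'$. Put

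$$
X_i=g^Tx_i,\qquad Y_i=h^Tx_i,\qquad y_i=x_i^T(tZ+uZ')x_i .
$$

We treat $\partial_1,\dots,\partial_N$ as commuting symbols that act only on $\phi$. For a polynomial $P$ in these symbols and in the coordinates of $g$ and $h$, write

$$
[P]=\mathbb E\,(P\phi)(y).
$$

Each bracket is continuous in $(t,u)$. Introduce

$$
D=\sum_ix_ix_i^T\partial_i,\qquad
\mathsf g_k=g^TD^kg,\qquad \mathsf h_k=h^TD^kh,\qquad \mathsf c_k=g^TD^kh .
$$

We need two rules. First, the $x_i$ are unit vectors, so $(\operatorname{tr}D)\phi=1$ by (5). Therefore

$$
[(\operatorname{tr}D)P]=0\quad\text{if every monomial of }P\text{ contains some }\partial_i . \tag{6}
$$

Second, $\nabla_gy_i=2tX_ix_i$. If $P$ is a $d\times d$ matrix of polynomials not involving $g$, Gaussian integration by parts gives

$$
[g^TPg]=[\operatorname{tr}P]+2t\,[g^TDPg]. \tag{7}
$$

The same rule holds with $(h,u)$ in place of $(g,t)$.

Exchangeability within each block and (7) give

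$$
\frac{\partial}{\partial t}\mathbb EF(tZ+uZ')=n[\mathsf g_1-\operatorname{tr}D]=2nt[\mathsf g_2],
$$

$$
\frac{\partial}{\partial u}[\mathsf g_2]=l[\mathsf g_2(\mathsf h_1-\operatorname{tr}D)]=2lu[\mathsf g_2\mathsf h_2].
$$

The same computations apply with the blocks exchanged. Since $a=t^2$ and $b=u^2$,

$$
\Psi_a=n[\mathsf g_2],\qquad \Psi_b=l[\mathsf h_2],\qquad \Psi_{ab}=nl[\mathsf g_2\mathsf h_2]. \tag{8}
$$

In particular, these derivatives are continuous up to the boundary of the quadrant. From (6), (7) and (8) we also record

$$
[\mathsf g_2\mathsf h_1+\mathsf h_2\mathsf g_1]=2(t+u)[\mathsf g_2\mathsf h_2]=\frac{2(t+u)}{nl}\Psi_{ab}. \tag{9}
$$

### 3.2 Finding a sum of squares

For $v^0,v^1,v^2\in\mathbb R^N$, let $\det_{ijk}(v^0,v^1,v^2)$ be the $3\times3$ minor formed by coordinates $i,j,k$. Put $m_{rs}=\sum_iv_i^rv_i^s\partial_i$. The Cauchy–Binet formula for $\det(m_{rs})$ reads

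$$
\begin{aligned}
\sum_{i<j<k}\det\nolimits_{ijk}(v^0,v^1,v^2)^2\,\partial_i\partial_j\partial_k
={}&m_{00}(m_{11}m_{22}-m_{12}^2)+2m_{01}m_{02}m_{12}\\
&-m_{01}^2m_{22}-m_{02}^2m_{11}.
\end{aligned} \tag{10}
$$

Only distinct indices appear on the left, so (5) determines its sign on $\phi$.

Let $\gamma$ be a new standard Gaussian vector, put $U_i=\gamma^Tx_i$, and define

$$
\mathcal K=\sum_{i<j<k}\mathbb E_\gamma\det\nolimits_{ijk}(U,X,Y)^2\,\partial_i\partial_j\partial_k .
$$

For $\nu,\tau>0$, consider the Euler–Poisson–Darboux operator

$$
\mathcal E\Psi=\tau\Psi_a-\nu\Psi_b-(a-b)\Psi_{ab}.
$$

**Theorem 1.** *With $\nu=n/2$ and $\tau=l/2$,*

$$
\varepsilon\,\mathcal E\Psi=\frac{nl}{2}\big(\sqrt a-\sqrt b\big)[\mathcal K]. \tag{11}
$$

*Hence $\varepsilon\,\mathcal E\Psi\ge0$ for $a\ge b\ge0$, with equality if the $x_i$ span at most two dimensions.*

*Proof.* Apply (10) to $(U,X,Y)$ and average over $\gamma$. We have $m_{11}=\mathsf g_1$, $m_{22}=\mathsf h_1$ and $m_{12}=\mathsf c_1$. The averages of $m_{00}$, $m_{01}m_{02}$, $m_{01}^2$ and $m_{02}^2$ are $\operatorname{tr}D$, $\mathsf c_2$, $\mathsf g_2$ and $\mathsf h_2$, respectively. The first term of (10) vanishes by (6), and (9) gives

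$$
[\mathcal K]=2[\mathsf c_1\mathsf c_2]-\frac{2(t+u)}{nl}\Psi_{ab}. \tag{12}
$$

Now $\mathsf c_1^2=g^T(Dhh^TD)g=h^T(Dgg^TD)h$. Applying (7) once in $g$ and once in $h$ yields

$$
[\mathsf h_2]+2t[\mathsf c_1\mathsf c_2]=[\mathsf c_1^2]=[\mathsf g_2]+2u[\mathsf c_1\mathsf c_2].
$$

By (8), this says $2(t-u)[\mathsf c_1\mathsf c_2]=\Psi_a/n-\Psi_b/l$. Multiplying (12) by $nl(t-u)/2$ proves (11).

We have $[\mathcal K]\ge0$ by (5). If the $x_i$ span at most two dimensions, then $U,X,Y$ are linearly dependent and $\mathcal K=0$. ∎

### 3.3 Handling the differential inequality

The point $(1,0)$ represents $n$ samples, and the diagonal $a=b$ represents $n+l$ equally weighted samples. The following minimum principle connects them.

**Theorem 2.** *Let $\nu,\tau>0$. Suppose that $\Phi,\Phi_a,\Phi_b,\Phi_{ab}$ are continuous on the triangle $0\le b\le a\le1$, and that $\mathcal E\Phi\ge0$ there. If $\beta\sim\operatorname{Beta}(\nu,\tau)$, then*

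$$
\Phi(1,0)\ge\mathbb E\,\Phi(\beta,\beta).
$$

*Proof.* We first establish a mean value inequality. For $a>b$ put

$$
V=(a-b)^{\nu+\tau-1}a^{-\tau}(1-b)^{-\nu},\qquad \rho=\frac{\nu\tau V}{a(1-b)} .
$$

Comparing the coefficients of $\Phi,\Phi_a,\Phi_b,\Phi_{ab}$ verifies that

$$
V\mathcal E\Phi+\rho\Phi
=-\frac{\partial}{\partial a}\Big(\nu V\frac{1-a}{1-b}\Phi\Big)
-\frac{\partial}{\partial b}\Big(V\big(\nu\Phi+(a-b)\Phi_a\big)\Big). \tag{13}
$$

Integrate (13) over the part of the triangle where $a-b\ge\eta$, with $0<\eta<1/2$. The side $a=1$ contributes zero. The side $b=0$ contributes

$$
\int_\eta^1\frac{d}{da}\big(a^\nu\Phi(a,0)\big)\,da=\Phi(1,0)-\eta^\nu\Phi(\eta,0).
$$

The side $a=b+\eta$ contributes

$$
-\int_0^{1-\eta}\eta V\Big(\frac{\nu\Phi}{1-b}+\Phi_a\Big)\,db .
$$

On this side, both $a$ and $1-b$ are at least $\eta$, and one of them is at least $1/2$. Thus

$$
\eta V=\Big(\frac\eta a\Big)^\tau\Big(\frac\eta{1-b}\Big)^\nu\le(2\eta)^{\min(\nu,\tau)}.
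$$

The last contribution is therefore $O(\eta^{\min(\nu,\tau)}\log(1/\eta))$.

Let $\eta\to0$. The choice $\Phi\equiv1$ shows that $\rho$ is a probability density on the triangle. For the given $\Phi$ we obtain

$$
\Phi(1,0)\ge\iint\rho\,\Phi\,da\,db. \tag{14}
$$

Next let $q$ be a polynomial with $q(c)\le\Phi(c,c)$ on $[0,1]$, and set

$$
\Phi^q(a,b)=\mathbb E\,q\big(\beta a+(1-\beta)b\big).
$$

Then $\mathcal E\Phi^q$ is a constant multiple of

$$
\int_0^1\frac{d}{dz}\Big(z^\nu(1-z)^\tau q'\big(b+z(a-b)\big)\Big)dz=0 .
$$

So $\Theta=\Phi-\Phi^q$ satisfies $\mathcal E\Theta\ge0$ and is nonnegative on the diagonal.

Suppose that $\Theta$ attains its minimum at $(a_0,b_0)$ with $a_0>b_0$. The sign of $\mathcal E\Theta$ is preserved when the same increasing affine map is applied to both variables. Hence (14) applies to the triangle $b_0\le b\le a\le a_0$. Since $\rho>0$, it forces $\Theta$ to be constant on that triangle, which meets the diagonal.

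The minimum is thus always attained on the diagonal, and $\Phi(1,0)\ge\mathbb Eq(\beta)$. Letting $q(c)$ approach $\Phi(c,c)$ uniformly finishes the proof. ∎

We can now prove the main result.

**Theorem 3.** *Let $1\le n<m$, and let $\beta\sim\operatorname{Beta}(\frac n2,\frac{m-n}2)$ be independent of $Z_m$. In every dimension,*

$$
-Z_n\ \trianglelefteq\ -\sqrt\beta\,Z_m\ \trianglelefteq\ \chi_nW\ \trianglelefteq\ \sqrt\beta\,Z_m\ \trianglelefteq\ Z_n . \tag{15}
$$

*In particular, (2) holds for every set of directions of equal variance, and both of its sequences converge to $Q$. If $T$ spans at most two dimensions, the five expectations in (15) coincide for every $F$ admissible on $T$.*

*Proof.* Take $l=m-n$. By Theorem 1, Theorem 2 applies to $\Phi=\varepsilon\Psi$. It gives

$$
\varepsilon\,\mathbb EF(\varepsilon Z_n)\ge\varepsilon\,\mathbb EF(\varepsilon\sqrt\beta\,Z_m).
$$

These are the two outer comparisons. In the planar case $\mathcal E\Psi=0$, so Theorem 2 applies to both $\Psi$ and $-\Psi$ and gives equality.

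Now fix $n$ and let $m\to\infty$. Then $\sqrt{m\beta}\to\chi_n$ and $Z_m/\sqrt m\to W$ in law. Their product has bounded second moments, and $F$ is Lipschitz. Since $-W$ has the law of $W$, we get

$$
-Z_n\trianglelefteq\chi_nW\trianglelefteq Z_n\qquad\text{for every }n .
$$

Use this with $m$ in place of $n$ and multiply by $\sqrt\beta$. Since $\sqrt\beta\,\chi_m$ has the law of $\chi_n$, the inner comparisons follow. Planar equality persists through these steps.

Finally, take $F(H)=\sup_{x\in T}x^THx$. It is positively homogeneous and $\mathbb E\sqrt\beta=\kappa_n/\kappa_m$, so (15) becomes (2). Convergence to $Q$ follows from the central limit theorem. ∎

**Remark 1.** The hypotheses cannot simply be dropped.

- *Gaussian data.* Take one vector of three independent random signs, and let $T=\{(e_i-e_j)/\sqrt2: i<j\}$. The expected overshoot is $1/2$ and the expected undershoot is $1$.
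- *Equal variances.* For $d=1$, the function $F(H)=\max(0,1+H)$ is a shifted supremum over $\{0,1\}$. It satisfies $\mathbb EF(Z_1)=1<\mathbb EF(-Z_1)$.

**Remark 2.** The case $n=1$ can be applied to one summand at a time. For weights $c_k\ge0$ and $H=\sum_kc_k(g^{(k)}g^{(k)T}-I)$, this gives

$$
-H\trianglelefteq\Big(\sum_kc_k^2\zeta_k^2\Big)^{1/2}W\trianglelefteq H,
$$

where the $\zeta_k$ are independent standard normals. Weighted sample covariances therefore have the same asymmetry.

### 3.4 Bounding the gap

The total width of the chain (15) is bounded independently of the sample size, the field and the temperature.

**Theorem 4.** *For every $T\subset\mathbb S$, every $F$ admissible on $T$, and every $n\ge1$,*

$$
0\le\mathbb EF(Z_n)-\mathbb EF(-Z_n)\le C\,w(T)^2 . \tag{16}
$$

*In particular, for $K=T$ and $\Sigma=I$,*

$$
\frac{\kappa_nQ-Cw(T)^2}{n}\le\delta_n^-\le\frac{\kappa_nQ}{n}\le\delta_n^+\le\frac{\kappa_nQ+Cw(T)^2}{n}.
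$$

*Proof.* Only the upper bound in (16) remains to be proved. If $n<w(T)^2$, it follows from (3) and the Lipschitz bound. Assume $n\ge w(T)^2$, and take $F$ as in (4).

*A second sum of squares.* Let $\gamma'$ be an independent copy of $\gamma$, and put $U_i'=\gamma'^Tx_i$. With coordinatewise products, define

$$
\mathcal J=\sum_{i<j<k}\mathbb E_{\gamma,\gamma'}\det\nolimits_{ijk}(\mathbf 1,XU,YU')^2\,\partial_i\partial_j\partial_k .
$$

We claim that

$$
[\mathcal K]\le2[\mathcal J]. \tag{17}
$$

By (5) it suffices to compare coefficients, say for the triple $1,2,3$. Put $z_1=X_2Y_3-X_3Y_2$, and define $z_2,z_3$ cyclically. The coefficient in $\mathcal K$ is $\|\sum_{i\le3}z_ix_i\|^2$. The determinant in $\mathcal J$ equals $\gamma^T\Lambda\gamma'$, where

$$
\Lambda=\sum_{\rm cyc}\big(X_2Y_3\,x_2x_3^T-X_3Y_2\,x_3x_2^T\big).
$$

Its mean square is $\|\Lambda\|_F^2$. Keeping only the symmetric part of $\Lambda$ and using $\|x_i\|=1$,

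$$
\|\Lambda\|_F^2\ge\Big\|\sum_{\rm cyc}z_1\frac{x_2x_3^T+x_3x_2^T}{2}\Big\|_F^2
=\frac12\Big\|\sum_{i\le3}z_ix_i\Big\|^2+\frac12\Big(\sum_{\rm cyc}z_1\,x_2^Tx_3\Big)^2 .
$$

This proves (17).

*A reverse differential inequality.* Apply (10) to $(\mathbf 1,XU,YU')$. Now

$$
m_{00}=\operatorname{tr}D,\quad m_{01}=\gamma^TDg,\quad m_{02}=\gamma'^TDh,\quad m_{12}=\sum_iX_iY_iU_iU_i'\partial_i .
$$

The averages of $m_{11}$ and $m_{22}$ are $\mathsf g_1$ and $\mathsf h_1$. By (6) and the independence of $\gamma$ and $\gamma'$,

$$
[\mathcal J]=2\sum_i\big[X_i(x_i^TDg)\,Y_i(x_i^TDh)\,\partial_i\big]-[\mathsf g_2\mathsf h_1+\mathsf h_2\mathsf g_1].
$$

For scalar $P$ not involving $g$, rule (7) gives $[(X_i^2-1)P]=2t[X_i(x_i^TDg)P]$. Use this, its analogue for $h$, exchangeability and (9). For $a,b>0$ the result is

$$
nl[\mathcal J]=\frac{R}{2tu}-2(t+u)\Psi_{ab},\qquad
R=\mathbb E\sum_ip_i(y)\,(x_i^TZx_i)(x_i^TZ'x_i). \tag{18}
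$$

Take $l=n$ and put $M_n=\mathbb E\|Z_n\|_T/\sqrt n$. Independence of $Z$ and $Z'$ gives $|R|\le nM_n^2$. Combining (11), (17) and (18), for $a\ge b>0$,

$$
\varepsilon(\Psi_a-\Psi_b)\le\frac{M_n^2}{\sqrt b}-\frac{2\varepsilon}{n}(a-b)\Psi_{ab}. \tag{19}
$$

*Doubling the sample.* Let $\eta=1/(2\sqrt n)$, and integrate (19) over the strip

$$
\{0\le b\le a,\ \ 1-\eta\le a+b\le1\}.
$$

The integral of $b^{-1/2}$ is at most $\sqrt2\,\eta$. On the strip $a\ge1/4$, so the Lipschitz bound gives $|\Psi_a|\le\sqrt n\,M_n$. Integration by parts in $b$ then bounds the integral of $(a-b)\Psi_{ab}$ by $3\sqrt n\,M_n$ in absolute value. Therefore

$$
\frac1\eta\int_{1-\eta}^1\varepsilon\Big(\Psi(c,0)-\Psi\big(\tfrac c2,\tfrac c2\big)\Big)dc\le\sqrt2\,M_n^2+12M_n .
$$

Replacing $c$ by $1$ changes the integrand by at most $3\eta\sqrt n\,M_n$. Hence

$$
\varepsilon\Big(\mathbb EF(\varepsilon Z_n)-\mathbb EF\big(\varepsilon Z_{2n}/\sqrt2\big)\Big)\le2M_n^2+14M_n . \tag{20}
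$$

By (3), $M_k\le Cw(T)$ for all $k\ge n$. Apply (20) with sample size $2^jn$ to the admissible function $2^{j/2}F(2^{-j/2}\,\cdot)$. Multiply by $2^{-j/2}$ and sum over $j\ge0$. The sum telescopes, and $2^{-j/2}Z_{2^jn}\to\sqrt n\,W$ in law. Since $w(T)\ge\sqrt{2/\pi}$,

$$
\varepsilon\big(\mathbb EF(\varepsilon Z_n)-\mathbb EF(\sqrt n\,W)\big)\le Cw(T)^2 .
$$

Adding the inequalities for $\varepsilon=1$ and $\varepsilon=-1$ proves (16). ∎

**Remark 3.** The order in (16) cannot be improved. Take $F=\lambda_{\max}$ and let $n/d\to\alpha>1$. The extreme Wishart eigenvalues are asymptotic to $(\sqrt n\pm\sqrt d)^2$ [13]. The gap is then asymptotic to $2d$, while $w(\mathbb S)^2\sim d$.

### 3.5 Matching the full error and the overshoot

We now allow any $\Sigma$ and any nonempty bounded $K$. For $\bar x\sim\mathcal N(0,\Sigma)$ define

$$
\sigma^2=\sup_{x\in K}x^T\Sigma x,\qquad
r=\frac{(\mathbb E\sup_{x\in K}|x^T\bar x|)^2}{\sigma^2},\qquad
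\Delta_n=\sigma^2\,\frac{\sqrt n+\sqrt r}{n},
$$

where we assume $\sigma>0$. Let

$$
\delta_n=\mathbb E\sup_{x\in K}|x^T(\hat\Sigma_n-\Sigma)x|
$$

be the two-sided error. The freedom to add a field in Theorem 3 lets us absorb the unequal variances.

**Theorem 5.** *For all $K$, $\Sigma$ and $1\le n<m$,*

$$
\delta_n^+\le\delta_n\le\delta_n^++C\Delta_n, \tag{21}
$$

$$
-C\Delta_n\le\pm\Big(\delta_n^\pm-\frac{\kappa_nQ}{n}\Big)\le C\Big(\Delta_n+\frac{\sigma^2r}{n}\Big), \tag{22}
$$

$$
\frac nm\,\delta_n\le\delta_m\le\frac{n\kappa_m}{m\kappa_n}\,(\delta_n+C\Delta_n). \tag{23}
$$

*Proof.* Reduce to $\Sigma=I$ and $\sigma=1$. We consider the four matrices

$$
H\in\Big\{Z_n,\ -Z_n,\ \chi_nW,\ \frac{\kappa_n}{\kappa_m}Z_m\Big\}.
$$

For each of them, and each shifted supremum $F$ over a set $T\subset\mathbb S$, we claim

$$
\operatorname{Var}F(H)\le C\big(n+w(T)^2\big). \tag{24}
$$

For $\pm Z_n$, the Gaussian Poincaré inequality bounds the variance by $4(n+\mathbb E\|Z_n\|_T)$, and (3) applies. The last matrix is handled in the same way, using $\kappa_n^2/\kappa_m^2\le Cn/m$.

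For $\chi_nW$, write $\chi_n$ as the norm of a Gaussian vector. The Poincaré bound is then $2n+\mathbb E\|W\|_T^2$. Letting the sample size tend to infinity in (3) gives $\mathbb E\|W\|_T\le Cw(T)$, and $\operatorname{Var}\|W\|_T\le2$. This proves (24).

For each nonempty shell $K_j=\{x\in K:2^{-j-1}<\|x\|\le2^{-j}\}$, $j\ge0$, put

$$
S_j(H)=\sup_{x\in K_j}x^THx,\qquad
F_{j,s}(H)=\sup_{x\in K_j}\frac{x^THx-s}{\|x\|^2}.
$$

The function $F_{j,s}$ is admissible on $T_j=\{x/\|x\|:x\in K_j\}$, and $w(T_j)\le2^{j+1}\sqrt r$. As a function of $s$, it is Lipschitz, decreases at rate at least $4^j$, and vanishes at $s=S_j(H)$.

Let $s_j(H)$ be the unique zero of $s\mapsto\mathbb EF_{j,s}(H)$, which is a deterministic number. By (24),

$$
\mathbb E|S_j(H)-s_j(H)|\le4^{-j}\,\mathbb E|F_{j,s_j(H)}(H)|\le C\big(4^{-j}\sqrt n+2^{-j}\sqrt r\big).
$$

If $0\in K$, add one index with $S_j=s_j=0$. Put $s(H)=\sup_js_j(H)$. Summing over $j$ gives

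$$
\mathbb E\Big|\sup_{x\in K}x^THx-s(H)\Big|\le Cn\Delta_n . \tag{25}
$$

Apply Theorems 3 and 4 to $F_{j,s}$. The gap in (16) moves the zero by at most $C4^{-j}w(T_j)^2\le4Cr$. Hence

$$
s(-Z_n)\le s(\chi_nW)\le s(Z_n)\le s(-Z_n)+Cr . \tag{26}
$$

Together, (25) and (26) give (22). They also give (21), because the two-sided supremum is the larger of the two one-sided ones.

Jensen's inequality and (15) give $\frac{\kappa_n}{\kappa_m}Z_m\trianglelefteq\sqrt\beta\,Z_m\trianglelefteq Z_n$. Hence $s(\frac{\kappa_n}{\kappa_m}Z_m)\le s(Z_n)$, and (25) yields

$$
\delta_m^+\le\frac{n\kappa_m}{m\kappa_n}(\delta_n^++C\Delta_n).
$$

Now use (21) at sample size $m$, together with $\Delta_m\le C\frac{n\kappa_m}{m\kappa_n}\Delta_n$. This proves the upper bound in (23). The lower bound is Jensen's inequality for $\mathbb E[Z_m\mid Z_n]=Z_n$. ∎

**Remark 4.** For the spectral norm, $r$ is the effective rank and $\Delta_n\le C\delta_n/\sqrt r$ by [2]. This is the accuracy of Han's formula [3]. Theorem 5 requires no structure of $K$.

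### 3.6 Practical consequences

***The slices of [1].*** Take $T=\{Sx/c:\|x\|=1,\ \|Sx\|=c\}$. In the notation of [1], Theorem 3 reads

$$
c^2-\mathbb E\,\xi^-(c)^2\ \le\ \frac{\sqrt2\,\kappa_n}{n}\,\mathbb EB(c)\ \le\ \mathbb E\,\xi(c)^2-c^2 .
$$

This holds at every $n$ and $d$, with no assumption on the spectrum and no need to evaluate $B(c)$.

***Enlarging the sample.*** Suppose that $T\subset\mathbb S$ contains two nonparallel vectors. For $m>n$,

$$
\frac nm\le\frac{\delta_m^+}{\delta_n^+}\le\frac{n\kappa_m}{m\kappa_n}\le\frac{\delta_m^-}{\delta_n^-}\le1 .
$$

The inner bounds are (2), and planar sets attain them. The outer bounds follow from Jensen's inequality, using $\mathbb E[Z_m\mid Z_n]=Z_n$ and $\mathbb E[Z_n\mid Z_m]=\frac nmZ_m$. The full sphere approaches them as $d\to\infty$. For example, going from 10 to 20 samples multiplies the overshoot by at most $0.716$, and the undershoot by at least $0.715$, whatever the set.

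***A closed-form example.*** Take $T=\{e_1,e_2,e_3\}$ and $n=2$. The three sample variances are independent standard exponentials, and $Q=3/\sqrt{2\pi}$. Thus

$$
\delta_2^-=\tfrac23,\qquad \tfrac12\kappa_2Q=\tfrac34,\qquad \delta_2^+=\tfrac56 .
$$

***Sparse vectors and eigenvalues.*** For a matrix of independent $\mathcal N(0,1/n)$ entries with $n$ rows, the expected upper restricted isometry constant is at least the expected lower one, at every size and sparsity. For every deterministic symmetric $H_0$,

$$
\mathbb E\lambda_{\min}(H_0+Z_n)\ge\mathbb E\lambda_{\min}(H_0+\chi_nW).
$$

This is a Wishart counterpart of [6] with no error term.

***Spin glasses.*** Take $\mu$ supported on $\{\pm d^{-1/2}\}^d$. By (15) and Jensen's inequality, $Z_m/\kappa_m\trianglelefteq Z_n/\kappa_n$ for $m>n$. So the mean free energy of the Gaussian Hopfield model with couplings $Z_n/\kappa_n$ decreases to that of the SK model as patterns are added. This holds at every size, temperature and external field.

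## 4 Conclusion

On any set of directions of equal variance, a Gaussian sample covariance overshoots at least as much as it undershoots in expectation. After normalization, the two errors approach the SK ground state energy monotonically from opposite sides. The proof identifies a differential operator in the sample weights with a sum of squared $3\times3$ minors, which also explains why the asymmetry vanishes in the plane.

For unequal variances our conclusions hold up to the term $C\Delta_n$. We have not determined whether $\mathbb E\lambda_{\max}(\hat\Sigma_n-\Sigma)\ge\mathbb E\lambda_{\max}(\Sigma-\hat\Sigma_n)$ holds without an error term for every $\Sigma$ and $n$.

## References

[1] M. Stojnic. Precise sample covariance spectral norm error – an RDT view. arXiv:2607.14460, 2026.

[2] V. Koltchinskii and K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli* 23 (2017), 110–133.

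[3] Q. Han. Exact spectral norm error of sample covariance. arXiv:2207.13594, 2022.

[4] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math.* 1317 (1988), 84–106.

[5] J. D. Blanchard, C. Cartis and J. Tanner. Compressed sensing: how sharp is the restricted isometry property? *SIAM Review* 53 (2011), 105–125.

[6] J. A. Tropp. Comparison theorems for the minimum eigenvalue of a random positive-semidefinite matrix. arXiv:2501.16578, 2025.

[7] V. Chernozhukov, D. Chetverikov and K. Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* 41 (2013), 2786–2819.

[8] S. Bubeck, J. Ding, R. Eldan and M. Z. Rácz. Testing for high-dimensional geometry in random graphs. *Random Structures & Algorithms* 49 (2016), 503–532.

[9] S. Chatterjee. An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424, 2005.

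[10] T. Royen. A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions. arXiv:1408.1028, 2014.

[11] G. Darboux. *Leçons sur la théorie générale des surfaces*, vol. II. Gauthier-Villars, 1889.

[12] M. H. Protter and H. F. Weinberger. *Maximum Principles in Differential Equations*. Prentice-Hall, 1967.

[13] Z. D. Bai and Y. Q. Yin. Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Ann. Probab.* 21 (1993), 1275–1294.
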